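\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sH}{\mathsf{s}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Entropy, Block Structure, and Generative Expressivity of Graph Neural Networks on Attributed Graphs}
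\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which limits of dense attributed graphs a single graph neural network can describe. Almost all large graphs with a prescribed embedding, and almost all samples of a neural energy-based model, are close to entropy-maximizing graphon-signals. Message passing neural networks (MPNNs) are universal approximators on an infinite-dimensional space of such limits. We prove that, nevertheless, every maximizer for a Lipschitz MPNN energy has finitely many blocks: edge probabilities are constant inside a block, and between two blocks they depend on only one endpoint. This holds for any width, depth and update functions, and with continuous attributes. For prescribed embeddings it holds even with discontinuous update functions, whenever the edge probabilities stay away from $0$ and $1$. We deduce an exact characterization, at each depth, of the graphon-signals that an MPNN can generate as its unique limit. The block structure persists for smooth networks that aggregate over arbitrary subgraph patterns. It fails for directed graphs, and for general messages that depend on both endpoints.
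\end{abstract}

\section{Introduction}
Graph neural networks compress a graph into a vector, which is then used to classify graphs or, in energy-based models, to generate them \cite{ebm}. The theory of their expressivity mostly asks what \emph{all} networks of a class can do together. MPNNs separate the same graphs as the Weisfeiler--Leman (WL) test \cite{xu,morris}, and B\"oker et al.\ \cite{boker} made this a metric statement on graphons. Rauchwerger, Jegelka and Levie \cite{rjl} treated attributed graphs. They represent a graph by its distribution of iterated degree measures (DIDM), prove that the resulting space is compact, and show that MPNNs approximate every continuous function on it. Later work covers sparse graphs \cite{graphop} and random features \cite{nerem}.

In practice one has a \emph{single} network. This gap is noted in \cite{rjl}, where experiments suggest that one random MPNN already reflects the DIDM distance. A single embedding is shared by very many graphs, so we ask what most of them look like. Similarly, we ask what a network generates when it serves as an energy. By large deviation theory \cite{cv,cd}, both questions concern the graphon-signals that maximize entropy given the network.

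Universality suggests that the answer could be almost anything. For instance, a network that reads node positions might be expected to generate a random geometric graph. We show that it cannot. Entropy maximization breaks the nodes into finitely many blocks, although neither the attributes nor the network are discrete.

The closest earlier results concern finitely many subgraph densities of unattributed graphs. There, entropy maximizers were conjectured to be step functions \cite{rrs}, and Kenyon, Radin, Ren and Sadun proved this for edges and $k$-stars \cite{krrs}. In our terms, that is a one-layer polynomial MPNN. Their proof shows that the degrees are zeros of an analytic function of one variable. A neural network has multidimensional node states and need not be differentiable, and its attributes are free variables, so no such equation is available. \cref{app:related} discusses further work.

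\textbf{Contributions.} We give a structure theory for the graphs described by one network.
\begin{itemize}
\item For every Lipschitz MPNN, every limit generated by its energy-based model has finitely many blocks. A version for prescribed embeddings needs no continuity of the network (\cref{thm:mpnn}).
\item We characterize the graphon-signals that $L$-layer MPNNs generate uniquely (\cref{thm:char}). This is a generative counterpart of the WL theorem, and it singles out finitely supported DIDMs.
\item The block structure persists far beyond the WL test, for smooth networks that aggregate over arbitrary patterns (\cref{thm:pattern}). It disappears once a general nonlinearity acts on pairs of nodes (\cref{prop:sharp}).
\item We apply the theory to graph classifiers, and to the upper tail of the largest eigenvalue of a random graph (\cref{sec:apps}).
\end{itemize}

\section{Background}
The results that we quote are stated in \cref{app:background}.

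\textbf{Basic Notation.} Let $\sigma(p)=e^p/(1+e^p)$, with inverse $\logit$, and let $\sH(w)=-w\log w-(1-w)\log(1-w)$. For a kernel $N$ on $[0,1]^2$ we write $(N\phi)(x)=\int N(x,y)\phi(y)\,dy$ and $N[\phi]=\int\phi\,N\phi$. Functions on $[0,1]$ and $[0,1]^2$ are Borel, and identities between them hold almost everywhere. Positive constants $c,C$ may change from line to line.

\textbf{Graph- and Graphon-Signals.} A \emph{graphon-signal} $(W,f)$ consists of a symmetric $W:[0,1]^2\to[0,1]$ and a map $f$ from $[0,1]$ to a closed Euclidean ball $\mathbb{B}^d_r$. An attributed graph $(G,\mathbf f)$ is identified with the step functions that it induces. The \emph{cut distance} $\delta_\square$ is the infimum of $\|W-W'\|_\square+\|f-f'\|_1$ over measure-preserving relabelings, where $\|U\|_\square=\sup_{S,T}|\int_{S\times T}U|$. Uniqueness always means uniqueness up to cut distance zero. We may replace Lebesgue measure by a probability measure $\rho\,dx$, since the two measure spaces are isomorphic.

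\textbf{Message Passing Neural Networks.} As in \cite{rjl}, an $L$-layer \emph{MPNN} computes
\[
h^{(0)}=\varphi^{(0)}(f),\qquad h^{(t)}=\varphi^{(t)}\big(h^{(t-1)},Wh^{(t-1)}\big),\qquad \FF(W,f)=\psi\Big(\int h^{(L)}\Big).
\]
The update functions $\varphi^{(t)}$ and the readout $\psi$ map between Euclidean spaces. By default we assume only that they are Borel and bounded on bounded sets. This includes quantized networks and mean aggregation. A network is \emph{Lipschitz}, or $C^2$, if all of these functions are. The coordinates of $h^{(t)}$ are its \emph{channels}.

\textbf{Pattern Networks.} Let $F$ be a simple graph with root $o$, and assign a channel $h_v$ of the previous layer to each vertex $v\ne o$. The corresponding \emph{aggregation} is
\[
A_F(x_o)=\int\prod_{uv\in E(F)}W(x_u,x_v)\prod_{v\neq o}h_v(x_v)\,dx_v .
\]
A \emph{pattern network} replaces $Wh^{(t-1)}$ by any finite list of such aggregations (compare \cite{dhn,barcelo}). MPNNs are the case where $F$ is an edge. Pattern networks compute every subgraph density. A Lipschitz or $C^2$ pattern network satisfies
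\begin{equation}\label{eq:lip}
|\FF(W,f)-\FF(W',f')|\le C\big(\|W-W'\|_\square+\|f-f'\|_1\big).
\end{equation}
For MPNNs this is due to \cite{levie,note}. In general, hidden states are uniformly bounded, and the $L^1$ change of $A_F$ is bounded by integrating it against its sign and replacing one factor at a time.

\textbf{Iterated Degree Measures.} The \emph{color} of a node after $t$ rounds is defined by $\gamma_0=f$ and
\[
\gamma_t(x)=\big(\gamma_{t-1}(x),\ (\gamma_{t-1})_*(W(x,y)\,dy)\big).
\]
The law of $\gamma_L$ is the order-$L$ \emph{DIDM} of $(W,f)$ \cite{grebik,rjl}. In an MPNN, $h^{(t)}$ and $Wh^{(t-1)}$ are functions of $\gamma_t$.

\textbf{Entropy.} Put $\Ent(W)=\frac12\iint\sH(W)$. Roughly $\exp(n^2\Ent(W))$ graphs on $n$ labeled nodes lie near $W$.

\section{Typical Graphon-Signals and Block Models}
We first define the graphon-signals that a network describes, and then give a criterion for block structure.

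\begin{definition}
A graphon-signal is \emph{typical} for a network $\FF$ if it maximizes $\Ent$ among all graphon-signals with the same output. For scalar $\FF$, it is an \emph{equilibrium} if it maximizes $\FF+\Ent$. It is \emph{soft} if $\eta\le W\le1-\eta$ for some $\eta>0$.
\end{definition}

The \emph{energy-based model} of $\FF$ samples an attributed graph on $n$ nodes with density proportional to $\exp(n^2\FF(G,\mathbf f))$, relative to uniform graphs and uniform attributes.

\begin{proposition}\label{prop:gibbs}
Let $\FF$ be a scalar pattern network that is Lipschitz or $C^2$. Equilibria exist, and each is typical and soft. If one sample is drawn from the energy-based model for each $n$, then almost surely every limit point of the samples is an equilibrium.
\end{proposition}

\begin{definition}[Block Models]
A graphon-signal is a \emph{one-sided block model} if there is a finite partition $I_1,\dots,I_k$ of $[0,1]$ such that, on each $I_i\times I_j$, the value $W(x,y)$ depends on $x$ alone or on $y$ alone. It is a \emph{stochastic block model (SBM)} if $W$ is constant on each $I_i\times I_j$ and $f$ is constant on each $I_i$.
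\end{definition}

By symmetry, a one-sided block model is constant on every $I_i\times I_i$. Thus the Chung--Lu graphon $xy$, the $\beta$-model $\sigma(x+y)$ and the geometric graphon $\frac12e^{-(x-y)^2}$ are not of this form.

\begin{lemma}\label{lem:reduce}
For every pattern network and every one-sided block model, there is an SBM with the same output and the same entropy.
\end{lemma}

\textbf{A Rigidity Theorem.} For a bounded $b:[0,1]\to\R^D$ and an integer $m\ge1$, define the positive semidefinite kernel
\[
R_{b,m}(x,y)=\Big(1+b(x)\cdot b(y)+\int W(x,z)W(z,y)\,dz\Big)^m .
\]

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $W$ be soft, $P=\logit W$ and $K=-\log(1-W)$. Suppose that, for some $b$, $m$ and $C$,
\begin{itemize}
\item[(a)] $|P[\phi]|\le CR_{b,m}[\phi]$ for all bounded $\phi$, and
\item[(b)] $K[\phi]\le CR_{b,m}[\phi]$ for all bounded $\phi$ with $\int\phi\, b=0$.
\end{itemize}
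Then $W$ is a one-sided block model.
\end{theorem}

No regularity of $b$ is assumed, which is why the theorem applies to arbitrary update functions. The proof, in \cref{app:rigid}, extends the nodes to complex families. Inequality (b) survives the continuation of these families, and it keeps them away from the singularities of $K=\log(1+e^P)$. If some block depends on both variables, this confinement contradicts the maximum principle.

\section{MPNNs and Their Relation to Block Models}
Our main theorem shows that entropy maximization under any MPNN forces block structure.

\begin{theorem}[Finite Block Structure]\label{thm:mpnn}
Every soft typical graphon-signal of an MPNN is a one-sided block model, and some SBM with the same output is also typical. In particular, every equilibrium of a Lipschitz MPNN is a one-sided block model, and at least one equilibrium is an SBM.
\end{theorem}

The proof, in \cref{app:networks}, never differentiates the network. It reweights the nodes and adjusts the edges so that every node receives exactly the same messages as before. The second derivative of the entropy along this path gives condition (b).

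\textbf{Generative Expressivity.} We can now say which graphon-signals a network of a given depth can single out.

\begin{theorem}[Generative Expressivity]\label{thm:char}
Let $L\ge1$. For a graphon-signal $(W,f)$ the following are equivalent.
\begin{enumerate}
\item It is the unique equilibrium of some Lipschitz $L$-layer MPNN.
\item It is soft, and for some $L$-layer MPNN it is the only typical graphon-signal with its output.
\item Its order-$L$ DIDM is finitely supported, and for some real function $\theta$,
\[
\logit W(x,y)=\theta\big(\gamma_L(x),\gamma_{L-1}(y)\big)+\theta\big(\gamma_L(y),\gamma_{L-1}(x)\big).
\]
\end{enumerate}
\end{theorem}

For $L=1$ and a constant signal, these are the $\beta$-models \cite{cds} with finitely many degrees. Over all depths, they are exactly the soft SBMs whose blocks can be chosen to be WL color classes.

\textbf{Beyond the WL Test.} Limited separation power is not the cause of the block structure.

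\begin{theorem}\label{thm:pattern}
Every equilibrium of a $C^2$ pattern network is a one-sided block model, and at least one equilibrium is an SBM.
\end{theorem}

Classical exponential random graph models are the linear, one-layer, unattributed members of this class. The next result, proved in \cref{app:sharp}, shows where the phenomenon ends.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let attributes lie in $[-1,1]$.
\begin{itemize}
\item[(i)] Allow one layer of messages $\int W(x,y)\Phi(f(x),f(y))\,dy$ with smooth $\Phi$. Then every probability measure on $[-1,1]$ is the attribute law of the unique equilibrium of some such network. For atomless laws, this equilibrium is not a one-sided block model.
\item[(ii)] On directed graphs, with entropy $\iint\sH(W)$, some smooth one-layer MPNN has the unique equilibrium $W(x,y)=\sigma(f(x)-f(y))$ with $f$ uniformly distributed.
\item[(iii)] Some Lipschitz MPNN has an equilibrium whose graphon is not a step function.
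\item[(iv)] Some Lipschitz MPNN attains an output that no one-sided block model attains. Hence softness cannot be dropped from \cref{thm:mpnn}.
\end{itemize}
\end{proposition}

Messages that are finite sums of products of a receiver function and a sender function can be simulated by MPNNs \cite{rjl}, and they uniformly approximate the message in (i). So these two architectures approximate the same functions but generate different graph limits.

\section{Theoretical Applications}\label{sec:apps}
Both applications are proved in \cref{app:sharp}.

\textbf{The Graphs Accepted by a Classifier.} Consider a classifier that accepts a graph when $\FF\ge v$. We describe the accepted graphon-signals of largest entropy.

\begin{corollary}\label{cor:class}
Let $\FF$ be a scalar Lipschitz MPNN. For almost every $v<\max\FF$, every maximizer of $\Ent$ on $\{\FF\ge v\}$ is a one-sided block model, and some maximizer is an SBM.
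\end{corollary}

\textbf{The Largest Eigenvalue of a Random Graph.} Attributes can also serve as witnesses for properties of unattributed graphs. Let $I_p(W)=-\Ent(W)-\frac12\iint\big(W\log p+(1-W)\log(1-p)\big)$. Conditioned on having an eigenvalue at least $an$, the random graph $G(n,p)$ is close to the minimizers of $I_p$ subject to $\|W\|_{\rm op}\ge a$. Lubetzky and Zhao \cite{lz} determined when the minimizer is constant. The next statement covers all parameters.

\begin{corollary}\label{cor:eig}
For all $0<p<a<1$, every minimizer of $I_p(W)$ subject to $\|W\|_{\rm op}\ge a$ is a step function.
\end{corollary}

\section{Discussion}
The compact space of \cite{rjl} is the domain on which MPNNs act as a class. Our results show that a single Lipschitz MPNN can select only its finitely supported points. SBMs are dense, so a sequence of networks can still approach a geometric model. No fixed MPNN reaches it, whereas one general pairwise message can generate a continuum of node types.

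Our proof gives no bound on the number of blocks, and a bound in terms of width and Lipschitz constant remains open. For general patterns we need $C^2$ updates, and we do not know whether Lipschitz updates suffice. Finally, the results concern dense graphs with energies of order $n^2$, the scale at which energy competes with edge entropy.

\appendix
\section{Additional Background}\label{app:background}
Besides textbook facts on analytic sets \cite{chirka} and the weak regularity lemma \cite{lovasz}, we use the following results.
\begin{itemize}
\item[(F1)] The space of graphon-signals is compact under $\delta_\square$ \cite{levie,note}. Graphon-signals at cut distance zero have the same DIDMs \cite{rjl}.
\item[(F2)] $\Ent$ is upper semicontinuous under $\delta_\square$. A closed set $\mathcal U$ of graphons contains at most $\exp(n^2(\sup_{\mathcal U}\Ent+o(1)))$ labeled $n$-node graphs. An open set contains at least this many \cite{cv}.
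\item[(F3)] Given finitely many integrable functions on a probability space, some finitely supported probability measure gives them the same integrals (Richter--Tchakaloff; see \cite{bt}).
\item[(F4)] A reduced complex space of dimension $n$ is the image of a complex manifold of dimension at most $n$ under a proper holomorphic map (Hironaka; see \cite{bm}).
\item[(F5)] Let $S$ be a compact subset of an open ball $\Omega\subset\CC^n$. Every holomorphic $g:\Omega\to\CC\setminus\{0,1\}$ satisfies $\log^+|g(t')|\le C_S(1+\log^+|g(t)|)$ for $t,t'\in S$. This is Schottky's theorem in Ahlfors' form \cite{ahlfors}, applied on discs through the center.
\end{itemize}

\section{Additional Related Work}\label{app:related}
For subgraph densities, block structure has been proved in parts of the parameter space, for example in \cite{bipodal,rs,lim}. The step function conjecture for multi-relational graphs is treated in \cite{arw}. Eldan and Gross \cite{eg} approximate exponential random graphs by mixtures of SBMs. These works do not concern neural networks or node attributes. Grohe and Rosenbluth \cite{gr} compare one-sided and two-sided messages for classification.

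Several ideas below have older sources. Analyzing the rows of an optimal graphon through their variational equations follows \cite{krrs,rs}. The principle that a positive kernel extends as far as its diagonal does goes back to Pringsheim's theorem on power series and to Calabi \cite{calabi}. \cref{lem:ls} is the Lyapunov--Schmidt reduction, and the multipliers in the proof of \cref{thm:pattern} are those of backpropagation.

\section{Proof of the Rigidity Theorem}\label{app:rigid}
\subsection{Tools from Complex Analysis}
A \emph{ball} is an open ball in some $\CC^n$, where $n=0$ is allowed. A subset $S$ of a ball is a \emph{uniqueness set} if every holomorphic function that vanishes on $S$ vanishes identically. Inner products are linear in the first argument. A kernel is \emph{sesquiholomorphic} if it is holomorphic in the first variable and antiholomorphic in the second. For finitely supported complex weights $\ell,\ell'$, write
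\[
\ell(g)=\sum_s\ell_s\,g(s),\qquad N(\ell,\ell')=\sum_{s,t}\ell_s\overline{\ell'_t}\,N(s,t).
\]

Let $\Omega$ be a ball or a finite disjoint union of balls, and let $E(s)\in H^\infty(\Omega)^*$ be evaluation at $s$. By the Cauchy estimates, $E$ is a bounded holomorphic map. Hence its composition with any continuous linear functional is a bounded holomorphic function. By the Hahn--Banach theorem,
\begin{equation}\label{eq:dense}
E(\Omega)\subseteq\overline{\operatorname{span}}\,E(S)\quad\text{for every uniqueness set }S.
\end{equation}
If $g$ is a bounded holomorphic map into a Banach space and $N$ is bounded and sesquiholomorphic, then
\begin{equation}\label{eq:eval}
\|\ell(g)\|\le\sup\|g\|\,\|\ell(E)\|,\qquad |N(\ell,\ell')|\le\sup|N|\,\|\ell(E)\|\,\|\ell'(E)\|.
\end{equation}
The first bound follows from the definition of the dual norm, and the second from applying the first twice.

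\begin{lemma}\label{lem:ls}
Let $z^*$ be a fixed point of a holomorphic map $\Phi$ on an open subset of a Banach space, with $D\Phi(z^*)$ compact. There are a ball $\Omega\subset\CC^n$ centered at $0$, a holomorphic map $\iota$ on $\Omega$ with $\iota(0)=z^*$, and a continuous affine map $\jmath$ with $\jmath\circ\iota=\mathrm{id}$, such that $z=\iota(\jmath z)$ for all fixed points $z$ near $z^*$.
\end{lemma}
\begin{proof}
The operator $I-D\Phi(z^*)$ is Fredholm. Project the equation $z-\Phi(z)=0$ onto its range. By the implicit function theorem, the nearby solutions of the projected equation form a holomorphic graph over its finite-dimensional kernel.
\end{proof}
In particular, the fixed points locally form a finite-dimensional analytic set.

\begin{lemma}\label{lem:charts}
Let $X$ be a compact subset of a reduced complex space $Z$ of finite dimension $n$. There are finitely many holomorphic maps $\pi_j:\Omega_j\to Z$ from balls, and compact uniqueness sets $S_j\subset\Omega_j$, with $X=\bigcup_j\pi_j(S_j)$.
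\end{lemma}
\begin{proof}
\emph{Induction Base.} If $n=0$, then $X$ is finite.

\emph{Induction Step.} By (F4), after replacing $X$ by its preimage, we may assume that $Z$ is a manifold. Choose finitely many coordinate balls $\Omega$ whose concentric halves cover $X$, and put $S=X\cap\frac12\overline\Omega$. If $S$ is a uniqueness set for $\Omega$, keep it. Otherwise $S$ lies in the zero set of a nonzero holomorphic function. That set has dimension less than $n$, so the induction assumption applies to $S$.
\end{proof}

Let $\Lambda=\ii\pi(2\mathbb Z+1)$ be the zero set of $1+e^p$.

\begin{lemma}\label{lem:barrier}
Let $S$ be a compact subset of a ball $\Omega$, and let $t,t'\in S$. There are an integer $M$ and constants $c,C$ such that every holomorphic or antiholomorphic $\xi:\Omega\to\CC\setminus\Lambda$ satisfies
\[
\left|\frac{(\xi(t')-\xi(t))^M}{(\xi(t)-\ii\pi)\cosh(\xi(t)/2)}\right|\le C\Big(1+\sup_S|\xi|+\sup_S|\sigma(\xi)|\Big)^{-c}.
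\]
Any family of such functions that is bounded at $t$ is precompact in $C(S)$.
\end{lemma}
\begin{proof}
Conjugating the variable, we may assume that $\xi$ is holomorphic. Let $S'\subset\Omega$ be a closed concentric ball with $S$ in its interior. Put $\alpha=\xi(t)$ and $e_0=\dist(\alpha,\Lambda)$. The functions $-e^{\xi}$, $-e^{-\xi}$ and $\sigma(\xi)$ omit $0$ and $1$. By (F5), $|\re\xi|\le C(1+|\re\alpha|)$ on a ball slightly larger than $S'$. The Borel--Carath\'eodory inequality and (F5) now give
\[
\sup_{S'}|\xi-\alpha|\le C(1+|\re\alpha|),\qquad\sup_{S'}|\sigma(\xi)|\le C(1+|\sigma(\alpha)|)^C.
\]
Precompactness follows from Montel's theorem. Since $|\sigma(\alpha)|\le C(1+1/e_0)$, it remains to bound the quotient by $C/(1+|\alpha|+1/e_0)$.

Suppose first that $e_0$ is below a small constant. Then $|\sigma(\alpha)|\ge c/e_0$, so (F5) gives $|\sigma(\xi)|\ge c\,e_0^{-c}$ throughout $S'$. Hence $\dist(\xi,\Lambda)\le Ce_0^c<1$ on $S'$. As $S'$ is connected, $|\xi(t')-\alpha|\le Ce_0^c$. The denominator has modulus at least $c\,e_0^2(1+|\alpha|)$. So for large $M$ the quotient is at most $Ce_0/(1+|\alpha|)$.

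Otherwise, the denominator has modulus at least $c(1+|\alpha|)e^{|\re\alpha|/2}$, and the numerator has modulus at most $C(1+|\re\alpha|)^M$.
\end{proof}

\subsection{Complex Node Types}
\textbf{Removing the constraint.} Let $e_1,\dots,e_q$ be an orthonormal basis of the span of the coordinates of $b$. Write $\phi=\phi_0+\sum_kc_ke_k$ with $c_k=\int\phi e_k$. Then $\int\phi_0b=0$, and
\[
K[\phi]=K[\phi_0]+2\sum_kc_k\int\phi\,Ke_k-K\Big[\sum_kc_ke_k\Big],\qquad R_{b,m}[\phi_0]\le2R_{b,m}[\phi]+C\sum_kc_k^2.
\]
Append the bounded functions $e_k$ and $Ke_k$ to $b$. By the Schur product theorem this only increases $R_{b,m}[\phi]$, and the new form dominates $c_k^2$ and $(\int\phi\,Ke_k)^2$. So we may assume that (a) and (b) hold for all bounded $\phi$, with a constant $C_0$.

\textbf{The space of types.} Let $\tau(x)=(W(x,\cdot),b(x))\in\mathcal H:=L^2([0,1];\CC)\oplus\CC^D$, and let $X$ be the support of the law of $\tau$. Define the polynomial map
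\[
\Psi(z)=\sqrt{C_0}\,(1\oplus z)^{\otimes m}\in\cF:=(\CC\oplus\mathcal H)^{\otimes m}.
\]
Then $C_0R_{b,m}[\phi]=\|\int\phi\,\Psi(\tau)\|^2$. By (a) and polarization, there is a bounded real self-adjoint operator $B$ on $\cF$ with $P(x,y)=\langle B\Psi(\tau x),\Psi(\tau y)\rangle$. From now on we write
\[
P(z,w)=\langle B\Psi(z),\Psi(w)\rangle\qquad(z,w\in\mathcal H).
\]
This kernel is real on $X\times X$. Choose a bounded open neighborhood $\mathcal U$ of $X$ with $|\im P|<\pi/2$ on $\mathcal U\times\mathcal U$. There the kernels
\[
K=\Log(1+e^P),\qquad N(z,w)=\langle\Psi(z),\Psi(w)\rangle-K(z,w)
\]
are bounded, Hermitian and sesquiholomorphic. By (b) and continuity, $N$ is positive semidefinite on $X$.

For $z=(z_1,z_2)\in\mathcal U$, put $\Phi(z)=(\sigma(P(z,\tau(\cdot))),z_2)$. This holomorphic map fixes $\tau(x)$ for almost every $x$, and so fixes $X$ pointwise. The operator $\eta\mapsto\langle\eta,\Psi(\tau(\cdot))\rangle$ from $\cF$ to $L^2$ is Hilbert--Schmidt. Therefore $X=\Phi(X)$ is compact, and $D\Phi$ is compact everywhere.

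Cover $X$ by finitely many small compact pieces and apply \cref{lem:ls,lem:charts}. We obtain holomorphic maps $\pi_j:\Omega_j\to\mathcal U$, whose values are fixed points of $\Phi$, and compact uniqueness sets $S_j$ with $X=\bigcup_j\pi_j(S_j)$. By \eqref{eq:dense} and \eqref{eq:eval},
\begin{equation}\label{eq:psd}
N\text{ is positive semidefinite on }\textstyle\bigcup_j\pi_j(\Omega_j).
\end{equation}
It suffices to prove that each function $P(\pi_is,\pi_jt)$ is independent of $s$ or of $t$. The sets $\tau^{-1}(\pi_jS_j)$, made disjoint, are then the blocks. \emph{Assume instead that $P(\pi_is,\pi_{j_0}t)$ depends on both variables}, and fix this $i$.

\subsection{Eliminating the One-Sided Coordinates}
Let $J$ be the set of $j$ for which $P(\pi_is,\pi_jt)$ is not independent of $t$. Put
\[
X'=\bigcup_{j\in J}\pi_j(S_j),\qquad\cC=C(X';\CC),\qquad\cD=\{\xi\in\cC:\xi(X')\cap\Lambda=\emptyset\}.
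\]
Define $T:\cF\to\cC$ by $(T\eta)(y)=\langle B\eta,\Psi(y)\rangle$. It is compact by the Arzel\`a--Ascoli theorem. For $s\in\Omega_i$, let $\xi_s=T\Psi(\pi_is)\in\cD$. The holomorphic map $s\mapsto\xi_s$ is nonconstant, because $j_0\in J$ and $S_{j_0}$ is a uniqueness set.

Since $\Phi$ fixes $\pi_is$, the first component of $\pi_is$ equals $\sigma(\xi_s\circ\tau)$ on $\tau^{-1}(X')$. On the complement it is a step function with respect to a fixed finite partition. So $\pi_is$ is the sum of a term linear in $\sigma(\xi_s)$ and a term in a fixed finite-dimensional space. Expanding the tensor power gives
\begin{equation}\label{eq:module}
\Psi(\pi_is)=\sum_{\alpha=1}^qg^0_\alpha(s)\,\Psi_\alpha(\xi_s),\qquad\|\Psi_\alpha(\xi)\|\le C(1+\|\sigma(\xi)\|_\infty)^m,
\end{equation}
with holomorphic $g^0_\alpha:\Omega_i\to\CC$ and $\Psi_\alpha:\cD\to\cF$. Let $\cF_i$ be the closed span of $\Psi(\pi_iS_i)$. It contains $\Psi(\pi_i\Omega_i)$, so after an orthogonal projection we may assume that every $\Psi_\alpha$ takes values in $\cF_i$.

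Let $k\ge1$ be the largest dimension, over $s$, of the span of the functions $T\Psi_\alpha(\xi_s)$. After reordering, there are $y_1,\dots,y_k\in X'$ such that
\[
\Delta(\xi)=\det\big[(T\Psi_\alpha(\xi))(y_l)\big]_{\alpha,l\le k}
\]
satisfies $\Delta(\xi_s)\not\equiv0$. On $\cD_0=\{\xi\in\cD:\Delta(\xi)\ne0\}$, let $\Upsilon(\xi)$ be the linear combination of $\Psi_1(\xi),\dots,\Psi_k(\xi)$ for which $T\Upsilon(\xi)$ agrees with $\xi$ at $y_1,\dots,y_k$. It is holomorphic by Cramer's rule. Put
\[
Z=\{\xi\in\cD_0:T\Upsilon(\xi)=\xi\}.
\]
If $\Delta(\xi_s)\ne0$, the first $k$ functions $T\Psi_\alpha(\xi_s)$ span all of them. Their span contains $\xi_s$ by \eqref{eq:module}, so $\xi_s\in Z$.

There is a Hermitian sesquiholomorphic kernel $P'$ on $\cD_0$ with
\begin{equation}\label{eq:pprime}
P'(\xi_s,\xi_{s'})=P(\pi_is,\pi_is')\qquad\text{whenever }\xi_s,\xi_{s'}\in\cD_0.
\end{equation}
If $i\notin J$, the right side is a real constant by Hermitian symmetry, and we take $P'$ to be that constant. If $i\in J$, take $P'(\xi,\xi')=\langle B\Upsilon(\xi),\Upsilon(\xi')\rangle$. The vector $\eta=\Psi(\pi_is)-\Upsilon(\xi_s)$ has $T\eta=0$, so $B\eta\perp\cF_i$. Using this in both arguments proves \eqref{eq:pprime}.

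\subsection{Admissible Families}
An \emph{admissible family} consists of holomorphic maps $\omega,\kappa:\Omega\to\cC$ and $g:\Omega\to\CC^q$ on a ball, with the following properties. The map $\omega$ is nonconstant and takes values in $Z$. Further, $e^\kappa=1+e^\omega$ and $|\im P'(\omega s,\omega s')|<\pi/2$. Finally, with $K_\omega(s,s')=\Log(1+e^{P'(\omega s,\omega s')})$, all weights $\ell$ on $\Omega$ and $\ell'$ on $X'$ satisfy
\begin{equation}\label{eq:adm}
K_\omega(\ell,\ell)+2\re\sum_y\overline{\ell'_y}\,\ell(\kappa)(y)+K(\ell',\ell')\le\Big\|\ell\Big(\sum_\alpha g_\alpha\,\Psi_\alpha\circ\omega\Big)+\ell'(\Psi)\Big\|^2 .
\end{equation}
Restrictions to smaller balls remain admissible. Let $\cA\subseteq Z$ be the union of the images of all admissible $\omega$.

The set $\cA$ contains every $\xi_s$ with $\Delta(\xi_s)\ne0$. Indeed, near such $s$ take $\omega(s)=\xi_s$, $\kappa=\Log(1+e^\omega)$ and $g=g^0$. Then \eqref{eq:adm} follows from \eqref{eq:psd}, \eqref{eq:module} and \eqref{eq:pprime}.

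\begin{lemma}[Confinement]\label{lem:confine}
For $\xi\in\cA$ and $j\in J$, the function $\xi\circ\pi_j$ on $S_j$ extends to an antiholomorphic map $\Omega_j\to\CC\setminus\Lambda$.
\end{lemma}
\begin{proof}
Since $\xi\in Z$, the function $\hat\xi(t)=\langle B\Upsilon(\xi),\Psi(\pi_jt)\rangle$ is an antiholomorphic extension. Write $\xi=\omega(s)$ for an admissible family, and set
\[
n(y)=\Big\langle\sum_\alpha g_\alpha(s)\Psi_\alpha(\xi),\Psi(y)\Big\rangle-\kappa(s)(y).
\]
By \eqref{eq:adm}, adjoining the row $n$ and a diagonal entry to $N|_{X'}$ gives a positive semidefinite kernel. For weights $\ell'$ on $S_j$, the Cauchy--Schwarz inequality and \eqref{eq:eval} therefore give $|\ell'(\bar n\circ\pi_j)|\le C\|\ell'(E)\|$. By the Hahn--Banach theorem, $\bar n\circ\pi_j$ extends holomorphically to $\Omega_j$. Thus $\kappa(s)\circ\pi_j$ has an antiholomorphic extension $\hat\kappa$. The identity $1+e^{\hat\xi}=e^{\hat\kappa}$ holds on $S_j$, hence on $\Omega_j$. So $\hat\xi$ omits $\Lambda$.
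\end{proof}

The next lemma continues admissible families over a fixed distance. The functions $g_\alpha$ may have no continuation, and we replace them algebraically.

\begin{lemma}[Continuation]\label{lem:continue}
Let $\xi^*\in Z$, and let $\iota:\Omega^*\to\cD_0$ and $\jmath$ be given by \cref{lem:ls} for the map $T\Upsilon$, with $\Omega^*$ small enough. For every $\xi\in\cA$ close enough to $\xi^*$, the point $\jmath\xi$ lies on a closed irreducible analytic set $Y\subseteq\Omega^*$ of positive dimension with $\iota(Y)\subseteq\overline\cA$.
\end{lemma}
\begin{proof}
The number $P'(\xi^*,\xi^*)$ is real. So for small $\Omega^*$, the kernel $P'(\iota t,\iota t')$ is bounded and has imaginary part in $(-\pi/2,\pi/2)$. We also require that $Q(t)=(1+e^{\iota t})/(1+e^{\xi^*})$ satisfies $\|Q(t)-1\|_\infty<1/2$.

Take an admissible family through $\xi$. After shrinking its ball $\Omega$, we have $\omega=\iota\circ\tilde\omega$, where $\tilde\omega=\jmath\circ\omega$ is nonconstant. The difference $\kappa-\Log Q\circ\tilde\omega$ has a constant exponential, so it is constant on $\Omega$. Hence $\kappa=\tilde\kappa\circ\tilde\omega$ for a bounded holomorphic $\tilde\kappa:\Omega^*\to\cC$ with $e^{\tilde\kappa}=1+e^\iota$.

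Let $\mathfrak p$ be the ideal of holomorphic functions $a$ on $\Omega^*$ with $a\circ\tilde\omega=0$. Its zero set has countably many irreducible components. By Baire's theorem and the identity theorem, one of them, $Y$, contains $\tilde\omega(\Omega)$. So $Y$ has positive dimension. The holomorphic equation $T\Upsilon(\iota t)=\iota t$ holds on $\tilde\omega(\Omega)$, hence on $Y$. Thus $\iota(Y)\subseteq Z$.

Let $\mathbb M$ be the field of fractions of the holomorphic functions on $\Omega$. Let $\mathbb F\subseteq\mathbb M$ be the field of fractions of the functions $a\circ\tilde\omega$. Choose an $\mathbb F$-linear projection $\varpi:\mathbb M\to\mathbb F$, and write
\[
\varpi(g_\alpha)=\frac{n_\alpha\circ\tilde\omega}{\delta\circ\tilde\omega},
\]
with $n_\alpha,\delta$ holomorphic on $\Omega^*$ and $\delta\notin\mathfrak p$. The set $Y^\circ$ of regular points of $Y$ where $\delta\ne0$ is dense in $Y$. For $s\in\Omega$ and $t\in Y^\circ$, define vectors in $H^\infty(\Omega^*)^*\oplus\cF$ by
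\[
v(s)=\Big(E(\tilde\omega s),\sum_\alpha g_\alpha(s)\Psi_\alpha(\omega s)\Big),\qquad\tilde v(t)=\Big(E(t),\sum_\alpha\frac{n_\alpha(t)}{\delta(t)}\Psi_\alpha(\iota t)\Big).
\]
We claim that $\tilde v(t)\in\overline{\operatorname{span}}\,v(\Omega)$. A continuous functional that vanishes on $v(\Omega)$ gives an identity
\[
a_0\circ\tilde\omega+\sum_\alpha g_\alpha\cdot(a_\alpha\circ\tilde\omega)=0,
\]
where the holomorphic functions $a_0,a_\alpha$ on $\Omega^*$ are its values on $E$ and $\Psi_\alpha\circ\iota$. Applying $\varpi$ shows that $\delta a_0+\sum_\alpha n_\alpha a_\alpha\in\mathfrak p$. So the functional vanishes on $\tilde v(Y^\circ)$, and the Hahn--Banach theorem proves the claim.

Fix $\ell'$. By \eqref{eq:eval}, both sides of \eqref{eq:adm} are continuous functions of $\ell(v)$, defined on all of $\operatorname{span}E(\Omega^*)\oplus\cF$. By the claim, \eqref{eq:adm} therefore holds for weights on $Y^\circ$ with the data $(\iota,\tilde\kappa,n/\delta)$. Every coordinate ball of $Y^\circ$ thus carries an admissible family, and $\iota(Y^\circ)\subseteq\cA$.
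\end{proof}

\subsection{The Maximum Principle}
\begin{proof}[Proof of \cref{thm:rigid}]
For each $j\in J$, choose $y_j',y_j''\in\pi_j(S_j)$ with $\xi_s(y_j'')-\xi_s(y_j')\not\equiv0$. This is possible by the definition of $J$, because $S_j$ is a uniqueness set. With exponents $M_j$ from \cref{lem:barrier} and a large integer $M$, define a holomorphic function on $\cD$ by
\[
\Theta(\xi)=\Delta(\xi)\prod_{j\in J}\left(\frac{(\xi(y_j'')-\xi(y_j'))^{M_j}}{(\xi(y_j')-\ii\pi)\cosh(\xi(y_j')/2)}\right)^M.
\]
Then $\Theta(\xi_s)\not\equiv0$, so $\Theta$ is not identically zero on $\cA$. Let $\varrho(\xi)=1+\|\xi\|_\infty+\|\sigma(\xi)\|_\infty$. By \eqref{eq:module}, $|\Delta|\le C\varrho^{mk}$. By \cref{lem:barrier,lem:confine}, we have $|\Theta|\le C\varrho^{-2}$ on $\cA$ when $M$ is large.

Give $X'$ a probability measure of full support, and set
\[
V(\xi)=\Theta(\xi)\,(1,\xi)\in\CC\oplus L^2(X').
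\]
On $\cA$ we have $\|V\|\le C/\varrho$, so $v^*=\sup_\cA\|V\|$ is finite and positive. Along a maximizing sequence $\xi^{(n)}\in\cA$, the quantity $\varrho$ is bounded. By \cref{lem:barrier,lem:confine}, we may assume that $\xi^{(n)}\to\xi^*$ in $\cC$. The bound on $\sigma(\xi^{(n)})$ gives $\xi^*\in\cD$. Since $\|V(\xi^*)\|=v^*>0$, we have $\Delta(\xi^*)\ne0$, and hence $\xi^*\in Z$.

Let $u(\xi)=\re\langle V(\xi),V(\xi^*)\rangle$. On $\overline\cA\cap\cD$ we have $u\le(v^*)^2$. Equality forces $V(\xi)=V(\xi^*)$, and so $\xi=\xi^*$. Apply \cref{lem:continue} at $\xi^*$. There is $\epsilon>0$ such that $u\circ\iota\le(v^*)^2-\epsilon$ on the compact set $\partial(\frac12\Omega^*)\cap\iota^{-1}(\overline\cA)$.

For large $n$, the point $\jmath\xi^{(n)}\in\frac12\Omega^*$ lies on a set $Y$ as in \cref{lem:continue}. The function $u\circ\iota$ is the real part of a holomorphic function. By the maximum principle on $Y$, its maximum over $Y\cap\frac12\overline{\Omega^*}$ is attained on $\partial(\frac12\Omega^*)$. Thus $u(\xi^{(n)})\le(v^*)^2-\epsilon$, which contradicts $\xi^{(n)}\to\xi^*$.
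\end{proof}

\section{Equilibria and Generative Expressivity of Networks}\label{app:networks}
We use two elementary inequalities. The first is
\begin{equation}\label{eq:fenchel}
\sH(w)\le\log(1+e^p)-pw,\quad\text{with equality if and only if }w=\sigma(p).
\end{equation}
For the second, let $b_l$ be a coordinate of $b$ and let $k<m$. Then
\begin{equation}\label{eq:star}
\Big\|\int\phi(x)b_l(x)\prod_{j=1}^kW(x,y_j)\,dx\Big\|^2_{L^2(dy_1\cdots dy_k)}\le R_{b,m}[\phi],
\end{equation}
because the left side is one of the nonnegative terms in the expansion of the right side.

\subsection{Basic Properties}
\begin{proof}[Proof of \cref{prop:gibbs}]
Existence follows from (F1), (F2) and \eqref{eq:lip}. Equilibria are typical by definition. Let $W_\eta$ be $W$ clipped to $[\eta,1-\eta]$. By concavity,
\begin{equation}\label{eq:clip}
\Ent(W_\eta)\ge\Ent(W)+\tfrac12\sH'(\eta)\|W_\eta-W\|_1 .
\end{equation}
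Since $\sH'(\eta)\to\infty$ as $\eta\to0$, \eqref{eq:lip} shows that an equilibrium has $W=W_\eta$ for small $\eta$.

Let $m^*=\max(\FF+\Ent)$, and normalize the measure on attributes to have mass one. On the compact set of graphon-signals at distance at least $\epsilon$ from all equilibria, $\FF+\Ent\le m^*-2\delta$ for some $\delta>0$. Cover this set by finitely many small balls and apply (F2) to each. Its total weight is at most $\exp(n^2(m^*-\delta+o(1)))$.

For a lower bound on the normalizing constant, fix an equilibrium $(W,f)$ and $\epsilon'>0$. By (F2), at least $\exp(n^2(\Ent(W)-o(1)))$ graphs $G$ lie within $\epsilon'$ of $W$. For each, a relabeling $f'$ of $f$ makes $(W_G,f')$ $\epsilon'$-close to $(W,f)$. Take a weak $\epsilon'$-regular partition of $G$, with a number of parts independent of $n$. For large $n$ we can choose node attributes $\mathbf f$ that are $\epsilon'$-close in $L^1$ to a rearrangement of $f'$ within the parts. Such a rearrangement moves $W_G$ by at most $2\epsilon'$ in cut norm. So $(G,\mathbf f)$ is $O(\epsilon')$-close to $(W,f)$.

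The same holds for all attributes that are nodewise within $\epsilon'$ of $\mathbf f$, and these have measure $e^{-O(n)}$. Hence the normalizing constant is at least $\exp(n^2(m^*-O(\epsilon')-o(1)))$. Take $\epsilon'$ small and apply the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[Proof of \cref{lem:reduce}]
Choose a symmetric version of $W$ that has the block form at every point. Then $W$ and $\sH(W)$ are finite sums of products of bounded functions of one variable. Expand each aggregation accordingly. Its value at a given node depends on the node measure only through the integrals of finitely many functions, each a product of one channel and some of these factors. The entropy and the output also depend on finitely many integrals. By (F3), a finitely supported measure matches all of them. By induction over the layers, the hidden states at its atoms are unchanged. This measure defines the required SBM.
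\end{proof}

\subsection{Finite Block Structure}
\begin{proof}[Proof of \cref{thm:mpnn}]
Let $(W,f)$ be soft and typical. Let $e=(e_1,\dots,e_D)$ be an orthonormal basis of the span of the channels of $h^{(0)},\dots,h^{(L-1)}$, and let $\Pi$ be the orthogonal projection onto this span. The functions $e_k$ are bounded. Any change that preserves $f$ and the messages $We$ preserves all hidden states.

\emph{First variation.} For a bounded symmetric kernel $U_0$, the kernel $U=(I-\Pi)U_0(I-\Pi)$ is bounded and satisfies $Ue=0$. So $W+\epsilon U$ is a graphon with the same output for small $|\epsilon|$, and $\iint PU=0$. Hence $(I-\Pi)P(I-\Pi)=0$, which gives a bounded $\lambda:[0,1]\to\R^D$ with
\begin{equation}\label{eq:el}
P(x,y)=\lambda(x)\cdot e(y)+e(x)\cdot\lambda(y).
\end{equation}
Let $b$ list the functions $1$, $e$, $\lambda$, $h^{(L)}$ and all products $e_k\,We_l$, and let $m=2$. Condition (a) of \cref{thm:rigid} follows from \eqref{eq:el} and \eqref{eq:star}.

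\emph{Second variation.} Let $\phi$ be bounded with $\int\phi\,b=0$, and put
\[
v=W(\phi e),\qquad U(x,y)=-v(x)\cdot e(y)-e(x)\cdot v(y).
\]
Since $\int v_ke_l=\int\phi\,e_k\,We_l=0$, we have $Ue=-v$. Give the nodes the probability density $\rho=1+\epsilon\phi$, and define
\[
W_\epsilon(x,y)=\frac{W(x,y)\,(1+\epsilon\phi(x)+\epsilon\phi(y))+\epsilon U(x,y)}{\rho(x)\rho(y)}.
\]
This is a graphon for small $|\epsilon|$. Its messages are
\[
\int W_\epsilon(x,y)e(y)\rho(y)\,dy=\frac{\rho(x)(We)(x)+\epsilon v(x)-\epsilon v(x)}{\rho(x)}=(We)(x).
\]
So the hidden states are unchanged. The output is unchanged too, because $\int\phi\,h^{(L)}=0$.

Now $W_\epsilon=W+(\epsilon U-\epsilon^2W\,\phi\otimes\phi)/(\rho\otimes\rho)$, and $\sH(W)-W\sH'(W)=K$. Therefore the coefficient of $\epsilon^2$ in $\iint\sH(W_\epsilon)\,\rho\otimes\rho$ is
\[
K[\phi]-\iint\frac{U^2}{2W(1-W)}.
\]
It is nonpositive, since $(W,f)$ is typical. By \eqref{eq:star}, $K[\phi]\le C\|v\|_2^2\le CR_{b,2}[\phi]$, which is condition (b). The theorem follows from \cref{thm:rigid}, \cref{lem:reduce} and \cref{prop:gibbs}.
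\end{proof}

\begin{proof}[Proof of \cref{thm:pattern}]
Let $(W,f)$ be an equilibrium, which is soft by \cref{prop:gibbs}. Let $z(x)$ list the aggregations at $x$ in all layers. Each hidden state is a $C^2$ function $H^{(t)}(f(x),z(x))$. Let $A(W',\rho,z')$ list the aggregations computed from the graphon $W'$, the node density $\rho$ and the states $H^{(t)}(f,z')$. The forward pass solves the triangular system $z'=A(W',\rho,z')$. At its solution, for any bounded $\lambda$, the output equals
\[
\cL(W',\rho,z')=\psi\Big(\int H^{(L)}(f,z')\rho\Big)+\int\lambda\cdot\big(A(W',\rho,z')-z'\big)\rho .
\]
All of these maps are $C^2$ in the $L^\infty$ norms. At $(W,1,z)$, the derivative in $z'$ has the form $\zeta\mapsto\int(a+\mathcal N\lambda-\lambda)\cdot\zeta$. Here $a$ is bounded, and the operator $\mathcal N$ is bounded on $L^\infty$ and nilpotent, since each layer depends only on earlier ones. Choose $\lambda=\sum_k\mathcal N^ka$, so that $\partial_z\cL=0$.

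For each aggregation $A_F$, the term $\int\lambda_FA_F$ is a density of $F$ with vertex weights $\lambda_F$ at the root and $h_v$ elsewhere. For an ordered pair $u\ne v$, let $t^F_{uv}(x,y)$ be this integral with $x_u=x$ and $x_v=y$ held fixed, and with the edge $uv$ deleted if present. Let $b$ list $1$, $\lambda$ and all channels, and let $m\geq 1$ exceed all degrees of the patterns. Write $R=R_{b,m}$. Integrating first over $x_u$ and $x_v$, \eqref{eq:star} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:tuv}
|t^F_{uv}[\phi]|\le CR[\phi].
\end{equation}
The first variation in $W$ gives $P=\sum_F\sum_{(u,v)\text{ adjacent}}t^F_{uv}$. This proves condition (a).

Next keep $W$ fixed, let $\rho=1+\epsilon\phi$ with $\int\phi=0$, and let $\dot z$ be the derivative of the forward pass at $\epsilon=0$. By \eqref{eq:star} and induction over the layers, $\|\dot z\|_2^2\le CR[\phi]$. Since $\partial_z\cL=0$, the second derivative of the output is the Hessian of $\cL$ in the direction $(\phi,\dot z)$. Its terms are as follows.
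\begin{itemize}
\item Terms with $\phi$ at two adjacent vertices sum to $(W\cdot P)[\phi]$, with the pointwise product. Those at nonadjacent vertices are bounded by \eqref{eq:tuv}.
\item Terms with $\phi$ and $\dot z$ at the same integration variable sum to $\partial_z\cL(\phi\dot z)=0$.
\item Terms with $\phi$ and $\dot z$ at different variables are at most $CR[\phi]^{1/2}\|\dot z\|_2$ in modulus, by \eqref{eq:star}.
\item The remaining terms are at most $C(\|\dot z\|_2^2+|\int\phi\,h^{(L)}|^2)$ in modulus.
\end{itemize}
The second derivative of the entropy is $\sH(W)[\phi]$, and $\sH(W)+W\cdot P=K$. Maximality thus gives $K[\phi]\le CR[\phi]$, which is condition (b). Apply \cref{thm:rigid} and \cref{lem:reduce}.
\end{proof}

\subsection{Proof of Generative Expressivity}
\begin{proof}[Proof of \cref{thm:char}]
$(1)\Rightarrow(2)$. Equilibria are soft and typical, and a typical graphon-signal with the output of an equilibrium is itself an equilibrium.

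$(2)\Rightarrow(3)$. By \cref{thm:mpnn} and uniqueness, $(W,f)$ is at cut distance zero from an SBM. By (F1), $\gamma_L$ takes finitely many values. For $t<L$, both $h^{(t)}$ and $Wh^{(t)}$ are constant on the classes of $\gamma_L$. So averaging $W$ over pairs of classes preserves the output. By strict concavity of $\sH$, the graphon $W$ is already constant on these pairs. Now average \eqref{eq:el} over them, and use that $e$ is a function of $\gamma_{L-1}$.

$(3)\Rightarrow(1)$. Let $\mathcal S_t$ be the finite support of the order-$t$ DIDM, and let $\mu\in\R^{\mathcal S_L}$ list the masses at order $L$. For $t\ge1$, a color $c\in\mathcal S_t$ consists of a parent $c^-\in\mathcal S_{t-1}$ and a degree vector $d_c\in\R^{\mathcal S_{t-1}}$. Its \emph{code} is $(\mathbf e_{c^-},d_c)$, where $\mathbf e$ denotes standard basis vectors. A color in $\mathcal S_0$ is its own code. Choose Lipschitz maps $\Xi_t$ that send the code of each $c\in\mathcal S_t$ to $\mathbf e_c$.

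On an input $(W',f')$, put $w^0=f'$, $\varepsilon^{-1}=0$, and
\[
\chi^t=\Xi_t(w^t),\qquad\varepsilon^t=\varepsilon^{t-1}+\dist(w^t,\text{codes of }\mathcal S_t),\qquad w^{t+1}=(\chi^t,W'\chi^t).
\]
Then $\Def=\int\varepsilon^L+|\int\chi^L-\mu|$ is computed by a Lipschitz $L$-layer MPNN, and it vanishes at $(W,f)$.

Let $c(x)\in\mathcal S_L$ have a code nearest to $w^L(x)$. The classes of $c(\cdot)$ have masses within $C\Def$ of $\mu$, and
\[
\int\big|(W'\mathbf e_{c(\cdot)^-})(x)-d_{c(x)}\big|\,dx\le2\Def .
\]
Put $P_{cc'}=\theta(c,c'^-)+\theta(c',c^-)$, and apply \eqref{eq:fenchel} with $p=P_{c(x)c(y)}$. This gives
\[
2\Ent(W')\le\sum_{c,c'}\mu_c\mu_{c'}\log(1+e^{P_{cc'}})-2\sum_c\mu_c\,\theta(c,\cdot)\cdot d_c+C\Def=2\Ent(W)+C\Def,
\]
where the equality is the equality case of \eqref{eq:fenchel} for $W$. Take $\FF=-\beta\Def$ with $\beta>C$. Then $\FF+\Ent\le\Ent(W)$, with equality at $(W,f)$. Any case of equality has $\Def=0$ and $W'(x,y)=\sigma(P_{c(x)c(y)})$. When $\Def=0$, every $w^t$ is a code, so $f'(x)$ is the order-$0$ ancestor of $c(x)$, and the masses are $\mu$. Hence $(W',f')$ is a relabeling of $(W,f)$.
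\end{proof}

\section{Sharpness and Applications}\label{app:sharp}
Smooth update functions below are cut off outside the bounded range of their inputs, which makes them Lipschitz.

\begin{proof}[Proof of \cref{prop:sharp}]
Write $\nu$ for the law of $f$, and $k(\nu,\nu')=\iint k\,d\nu\,d\nu'$.

(i) Fix a law $\nu_0$. Let $k(a,a')=2-e^{-(a-a')^2}$ and $\Phi=\log(e^k-1)$, and take
\[
\FF=\tfrac12\iint W(x,y)\Phi(f(x),f(y))\,dx\,dy-k(\nu,\nu_0).
\]
The last term is the average of a smooth function of $f(x)$. By \eqref{eq:fenchel}, the unique best graphon for a given $f$ is $1-e^{-k(f(x),f(y))}$. The objective is then $\frac12k(\nu-\nu_0,\nu-\nu_0)$ plus a constant. The Gaussian kernel is strictly positive definite, so $\nu=\nu_0$ is the unique maximizer. If $\nu_0$ is atomless, this graphon is not constant on any $I\times I$ of positive measure.

(ii) Let $\nu_0$ be uniform, let $k(a,a')=\log(2\cosh\frac{a-a'}2)$, and take
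\[
\FF=\iint W(x,y)(f(x)-f(y))\,dx\,dy-2k(\nu,\nu_0).
\]
The best $W$ is $\sigma(f(x)-f(y))$, and the objective becomes $k(\nu-\nu_0,\nu-\nu_0)$ plus a constant. If $D$ is the distribution function of $\nu-\nu_0$, this term equals $-\frac14\iint\operatorname{sech}^2(\frac{a-a'}2)D(a)D(a')\,da\,da'$. It is negative unless $\nu=\nu_0$, because $\operatorname{sech}^2$ has a positive Fourier transform.

(iii) Let $\chi=\max(f,0)$, $\mu=\int\chi$ and $M=W(1-\chi)$. Define the Lipschitz function
\[
g(M)=\min_{1/3\le a\le2/3}\big(-M\log a-(\tfrac12-M)\log(1-a)\big).
\]
Split the entropy integral using the weights $\chi$ and $1-\chi$ in each variable. The bounds $\sH\le\log2$ and $\sH(w)\le-w\log a-(1-w)\log(1-a)$ give
\[
\Ent(W)\le\tfrac12\big(\mu^2+(1-\mu)^2\big)\log2+\int\chi\,g(M)+|\mu-\tfrac12|\log3 .
\]
Let $-\FF$ be the right side. Equality holds when $f$ is the indicator of $I=[0,\frac12]$, $W=\frac12$ on $I^2$ and $(I^c)^2$, and $W(x,y)=a(x)$ on $I\times I^c$. Here $a:I\to[\frac13,\frac23]$ is arbitrary.

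(iv) One layer with polynomial channels computes
\begin{align*}
m_1(x)&=\int W(x,y)\big(f(y)-\tfrac12f(x)\big)^2\big(f(y)-2f(x)\big)^2dy,\\
m_2(x)&=\int W(x,y)\big(f(y)-2f(x)\big)^2dy .
\end{align*}
Let $\FF=\big(\int f,\ \int(m_1+\max(f^3-m_2,0))\big)$. The value $(\frac13,0)$ is attained by blocks of mass $2^{-j}$ and attribute $2^{-j}$, $j\ge1$, with $W=1$ between consecutive blocks and $W=0$ elsewhere. For any input with this value, almost every node with attribute $a>0$ forces an atom of $\nu$ at $a/2$. So $\nu$ has infinitely many atoms, and the input is not an SBM. By \cref{lem:reduce}, it is not a one-sided block model either. A typical input with this value exists by (F1) and (F2).
\end{proof}

\begin{proof}[Proof of \cref{cor:class}]
The function $S(v)=\max\{\Ent:\FF\ge v\}$ is monotone, so it is differentiable at almost every $v$. Let $(W,f)$ be a maximizer at such a $v$. It is typical. If it were not soft, then $\delta=\|W_\eta-W\|_1$ would be positive and tend to $0$ with $\eta$. By \eqref{eq:lip} and \eqref{eq:clip}, $S(v-C\delta)\ge S(v)+\frac12\sH'(\eta)\delta$, contradicting differentiability. Now apply \cref{thm:mpnn}.
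\end{proof}

\begin{proof}[Proof of \cref{cor:eig}]
Let $W$ be a minimizer, and let $f\ge0$ be a top eigenfunction with $\|f\|_2=1$. Then $f\le1/a$, and $W$ also minimizes $I_p$ under the linear constraint $W[f]\ge a$. If $(\int f)^2\le a$, this forces $W=1$ on $\{f>0\}^2$ and $W=p$ elsewhere, which is a step function.

Otherwise the constraint is strictly feasible, and convex duality gives
\[
\logit W(x,y)=\logit p+\beta f(x)f(y).
\]
Here $\beta>0$, since $a>p$. In particular, $W$ is soft. Regard $f$ as a signal in $\mathbb B^1_{1/a}$. The triple $(\iint W,\int f^2,W[f])$ is the output of a one-layer MPNN. Every input with the same output has operator norm at least $a$ and the same edge density, so $(W,f)$ is typical. By \cref{thm:mpnn}, $f(x)f(y)$ is constant on each diagonal block of a finite partition. Hence $f$, and therefore $W$, is a step function.
\end{proof}

\end{document}
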